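# Policy Fixation in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that reinforces its own samples with a constant step size $\eta$ eventually becomes deterministic. How long this takes is known for special rewards. For general games, where the mean dynamics may cycle or be chaotic, the classical argument only gives a bound that is exponential in $1/\eta$. We determine the worst-case fixation time, up to one logarithmic factor, for two standard rules. For linear reward–inaction (Cross) learning with a random start, boundedly many actions and mean rewards bounded away from zero, the average player fixates in $\tilde O(\eta^{-2})$ rounds in every game, even one that changes over time. For learning from pairwise comparisons with step $1/N$, which includes the compact genetic algorithm, all $n$ coordinates fixate in $O(N^2\log N\log 2n)$ expected rounds. This holds for every start, all alphabets and every noisy or intransitive preference. Thus no memoryless feedback preserves diversity much longer than uninformative feedback does. The proofs combine a forward and a backward pass over the learning trajectory, using a volume that each random update preserves exactly.

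## 1 Introduction

Many learning systems sample from their current policy and then move that policy toward the samples that did well. The simplest such rule is linear reward–inaction, also called Cross learning (Bush and Mosteller, 1955; Cross, 1973; Narendra and Thathachar, 1989). It is a natural policy gradient step computed from one sample. Its counterpart for pairwise comparisons is the compact genetic algorithm (Harik et al., 1999). Both rules maintain a product distribution, and with constant steps both end at a single action profile. This event is called *fixation*, and nothing is learned after it.

That fixation occurs is well understood. Börgers and Sarin (1997) showed that Cross learning follows the replicator equation over horizons of order $1/\eta$, yet converges almost surely to a pure profile, even when the replicator equation cycles. With steps of order $1/t$, the cycling can last forever (Posch, 1997). Loss of diversity is also known for infinite populations with a common payoff (Mehta et al., 2015; Novak and Barton, 2017), and noisy continuous-time learners approach pure strategies in every game (Cauvin et al., 2025). The product form matters, since without it constant selection can sustain diversity (arXiv:2612.27555, 2026).

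Much less is known about the time to fixation. For the compact genetic algorithm there are bounds for particular objectives, such as linear functions (Droste, 2006), and a sharp $\Theta(N^2)$ bound for a coordinate that does not affect the objective (Doerr and Zheng, 2020). Czyzowicz et al. (2015) give polynomial bounds for related processes with one coordinate. Livnat et al. (2014) study a generational model with $n$ coordinates, population $N$ and a Boolean objective with advantage $\epsilon<1/n$. They obtain $O(\epsilon n^8N^4/(1-n\epsilon))$ generations and ask for better bounds. Their argument relies on an objective that increases, which a general game or an intransitive preference does not provide. For Cross learning in general games, the only bound we know comes from waiting for an unbroken run of one profile, and is $\exp(O(n/\eta))$.

The difficulty is that each player's environment contains the other players, who carry information about its past. They could conceivably act as a controller that keeps it mixed. This paper shows that they cannot do so for long. Our results are as follows.

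1. Under reward feedback, the average fixation time is $\tilde O(\eta^{-2})$ in every game with boundedly many actions per player. Steps $t^{-\alpha}$ with $\alpha<1/2$ also force fixation in every game. (Theorem 1, Corollaries 1 and 2)
2. Under comparison feedback, the whole policy fixates in $O(N^2\log N\log 2n)$ expected rounds for every preference. (Theorem 2)
3. Both bounds are optimal up to one logarithmic factor, and the exponent $1/2$ is the threshold. One bit of memory in the environment makes the time exponential. (Sec. 4)

Two existing ideas enter the proofs. Replicator flows preserve a volume, which has been used to rule out asymptotically stable mixed equilibria (Eshel and Akin, 1983; Vlatakis-Gkaragkounis et al., 2020). We show that the *random, discrete* updates preserve that volume exactly when the sample is counted as part of the state. Exactness is needed because a discretization error of order $\eta^2$ would be as large as the effect under study. We then pair a forward with a backward martingale, a device due to Lyons and Zheng (1988) for reversible processes. Our processes need not be reversible.

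## 2 Problem Statement

There are $n$ players, also called coordinates. Player $i$ has a finite action set $A_i$ of size $q_i\ge2$. We write $q=\max_iq_i$ and $d=\sum_i(q_i-1)$. A policy $x=(x_1,\dots,x_n)$ consists of one distribution per player, and gives the profile $a\in A=\prod_iA_i$ probability $x(a)=\prod_ix_i(a_i)$. The point mass at action $c$ is $e_c$. Superscripts denote time, and logarithms are natural.

### 2.1 Reward Feedback

In round $t=0,1,\dots$, the players draw $a^t\sim x^t$, receive rewards $r^t\in[0,1]^n$, and update

$$x_i^{t+1}=(1-\eta_tr_i^t)\,x_i^t+\eta_tr_i^t\,e_{a_i^t}.\tag{1}$$

The environment is *memoryless*: given the past and $a^t=a$, the reward vector has a law $R_t(\cdot\mid a)$ that depends only on $t$ and $a$. Under this law the rewards are independent, and each has mean at least $\beta\in(0,1]$.

This covers Bernoulli rewards and any sequence of games with payoffs in $[\beta,1]$. Theorem 1 also extends to correlated rewards in $[\beta,1]$, by conditioning on the noise. The step sizes satisfy

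$$\tfrac12\ge\eta_0\ge\eta_1\ge\dots>0,\qquad \frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac\beta2.\tag{2}$$

### 2.2 Comparison Feedback

Here all probabilities are multiples of $1/N$, with $N\ge2$. A *preference* is any function $P:A\times A\to[0,1]$ with $P(a,b)+P(b,a)=1$. Each round draws two independent profiles from $x^t$ and uses $P$ to declare a winner. The ordered pair of winner and loser $(a^t,b^t)$ therefore equals $(a,b)$ with probability $2P(a,b)\,x^t(a)\,x^t(b)$. The update is

$$x_i^{t+1}=x_i^t+\tfrac1N\big(e_{a_i^t}-e_{b_i^t}\big).\tag{3}$$

For binary actions and a preference that compares the values of an objective, this is the original compact genetic algorithm.

### 2.3 Fixation Times

Under (1), let $\tau_i\in\{0,1,\dots,\infty\}$ be the first round from which player $i$ never changes its action. Under (3), let $\tau$ be the first round at which $x^t$ is a point mass. We address two questions:

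1. How large can the $\tau_i$ be, over all memoryless environments? (Theorem 1)
2. How large can $\tau$ be, over all preferences and starting policies? (Theorem 2)

## 3 Forward–Backward Bounds on Fixation

We first identify the preserved volume and then apply it to each feedback model. Appendix A lists the elementary inequalities we use, and Appendix B contains the proofs.

### 3.1 A Preserved Volume

Let $\mathrm dx_i$ be Lebesgue measure on the simplex, in any $q_i-1$ of its coordinates. The choice of coordinates does not matter. On the product of open simplices, define the infinite measure

$$m(\mathrm dx)=\prod_i\frac{\mathrm dx_i}{\prod_{c\in A_i}x_i(c)}.$$

**Lemma 1.** *Under (1) with $\eta_t\le1/2$, every measurable $F\ge0$ satisfies*

$$\int\mathbb E\big[F(x^{t+1},a^t)\mid x^t=x\big]\,m(\mathrm dx)\le\int\sum_ax(a)F(x,a)\,m(\mathrm dx).$$

*Proof.* See Appendix B.1.

Under $m$, an action can therefore be treated as a sample from the policy *after* the update. The next lemma transfers this property to the actual process, at a cost that is polynomial in the horizon. We call the start *$B$-spread* if $x^0$ has density at most $B$ relative to the uniform distribution on the product of simplices.

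**Lemma 2.** *Let the start be $B$-spread. Let $g_1,\dots,g_T\ge0$ satisfy $\sum_ax(a)g_t(x,a)\le1$ for all $x$. Then, under (1),*

$$\mathbb E\prod_{t=1}^Tg_t(x^t,a^{t-1})\le B\,\big(2q(T+1)\big)^d.$$

*Proof.* See Appendix B.2.

A uniformly random start has $B=1$. Any prescribed start, mixed with weight $\delta$ with a uniformly random policy, has $B=\delta^{-d}$. Only $\log B$ enters our time bounds.

### 3.2 Fixation under Reward Feedback

An action now behaves like a sample from both the old and the new policy, although the update raises its probability. This can only continue if the policy is nearly pure. To quantify the effect, we use a soft count of a player's remaining alternatives,

$$\kappa_t(x_i)=\sum_{c\in A_i}\frac{x_i(c)(1-x_i(c))}{x_i(c)+\eta_t}.$$

We abbreviate $V_T=B\,(3q(T+1))^d$.

**Lemma 3.** *Under (1) and (2), with a $B$-spread start, every $T\ge1$ satisfies*

$$\mathbb E\exp\Big(\frac{\beta^2}{48}\sum_{t<T}\eta_t^2\sum_i\kappa_t(x_i^t)\Big)\le V_T^{1/2}.$$

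*Proof.* See Appendix B.3.

**Theorem 1.** *Under (1) and (2), with a $B$-spread start, every memoryless environment and every $T\ge1$ satisfy*

$$\mathbb E\exp\Big(\frac{\beta^3}{1536}\sum_{i=1}^n\ \sum_{t<\min(\tau_i,T)}\eta_t^2\Big)\le V_T^{1/4}.$$

*Proof.* See Appendix B.4.

The payoffs enter only through $\beta$. No potential function, payoff gap or equilibrium structure is required.

**Corollary 1.** *(a) For a constant step $\eta\le1/2$ and a $B$-spread start,*

$$\sum_i\mathbb E\tau_i=O\Big(\frac{d\log(d/(\beta\eta))+\log B}{\beta^3\eta^2}\Big).$$

*(b) Let $\eta_t=\eta_0(t+1)^{-\alpha}$, with $\eta_0\le1/2$ and $0\le\alpha<1/2$. Then, from Lebesgue-almost every start, all players fixate almost surely.*

*Proof.* See Appendix B.5.

For binary actions with continuous reward noise, the random start can be dropped, and even the last player fixates quickly.

**Corollary 2.** *Let all $q_i=2$ and let $\eta\le1/2$ be constant. Suppose that, given the profile, each reward has a density on $[\beta,1]$ bounded by $\rho$. Then, for every start and every $\delta\in(0,1/2)$, with probability at least $1-\delta$,*

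$$\max_i\tau_i=O\Big(\frac{\log 2n}{\beta^3\eta^2}\,\log\frac{n\rho}{\beta\eta\delta}\Big).$$

*Proof.* See Appendix B.6.

### 3.3 Fixation under Comparison Feedback

Rule (3) preserves a discrete version of the same volume. Its state space is finite, so no random start is needed. Let $s_i(x)$ be the support size of $x_i$, and set

$$K(x)=\sum_i(s_i(x)-1),\qquad Q(x)=\sum_is_i(x)(s_i(x)-1).$$

Both quantities are nonincreasing in time and vanish exactly at fixation.

**Lemma 4.** *Under (3), every preference, every start with $K(x^0)\ge1$ and every integer $T\ge N^2$ satisfy*

$$\mathbb E\exp\Big(\frac{T\,Q(x^T)}{20N^2}\Big)\le\big(e^{14}\,T\big)^{K(x^0)}.$$

*Proof.* See Appendix B.7.

**Theorem 2.** *There is an absolute constant $C$ such that, under (3), for all action sets, every preference and every start,*

$$\mathbb E\tau\le C\,N^2\log N\,\log 2n.$$

*Proof.* See Appendix B.8.

For a positive fitness function $w$, the choice $P(a,b)=w(a)/(w(a)+w(b))$ gives a version of the model of Livnat et al. (2014) that replaces one individual at a time. Counting $N$ rounds as a generation, it fixates in $O(N\log N\log 2n)$ generations, for every landscape and every selection strength. Their own process replaces the whole population at once, and Theorem 2 does not apply to it.

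## 4 Examples

The first example shows that the bounds are nearly attained. The second shows why the environment must be memoryless.

### 4.1 Uninformative Feedback

The following computations are the classical ones for neutral drift. Write $h_i^t=1-\|x_i^t\|_2^2$.

Under (1), let the rewards be i.i.d. and independent of the actions. Expanding the square gives $\mathbb Eh_i^{t+1}\ge(1-\eta_t^2)\,\mathbb Eh_i^t$. Hence

$$\mathbb P(\tau_i>t)\ge\mathbb P(a_i^{t+1}\ne a_i^t)\ge(1-\eta_t)\,\mathbb Eh_i^t\ge\tfrac12\,\mathbb Eh_i^0\prod_{s<t}(1-\eta_s^2).\tag{4}$$

This has three consequences.

- A uniformly random start has $\mathbb Eh_i^0\ge1/3$. A constant step then gives $\sum_i\mathbb E\tau_i\ge n/(6\eta^2)$. For fixed $q$ and $\beta$, this matches Corollary 1(a) up to its logarithm.
- If $\sum_t\eta_t^2<\infty$, then (4) gives $\mathbb P(\tau_i=\infty)>0$ from every interior start. Corollary 1(b) is therefore false for every $\alpha>1/2$.
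- With a constant step and binary players started at $(1/2,1/2)$, the $\tau_i$ are independent. Each exceeds $\lfloor\log(2n)/(2\eta^2)\rfloor$ with probability at least $1/(8n)$. So the factor $\eta^{-2}\log 2n$ in Corollary 2 is necessary.

Under (3), take $P\equiv1/2$, binary actions, even $N$ and $x_i^0=(1/2,1/2)$. The coordinates are independent, and $\mathbb Eh_i^t=\frac12(1-2/N^2)^t$. Since $h_i^t\le1/2$, coordinate $i$ is still mixed at time $t$ with probability at least $(1-2/N^2)^t\ge e^{-3t/N^2}$. Taking $t=\lfloor\frac13N^2\log2n\rfloor$ yields

$$\mathbb E\tau\ge\tfrac13\big(1-e^{-1/2}\big)N^2\log 2n.$$

Theorem 2 is thus optimal up to the factor $\log N$.

### 4.2 Comparison Against an Environment with Memory

Consider one player with actions $\{0,1\}$, a small constant step $\eta$ and a uniformly random start. The reward is $1$ if $t$ is odd and $a^t\ne a^{t-1}$, and $1/2$ otherwise. We show that the expected fixation time is $e^{\Omega(1/\eta)}$.

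Let $x$ be the probability of action $1$. Over an even round and the next one, $x$ moves by at most $2\eta$, with mean displacement $\frac\eta2x(1-x)(1-2x)+O(\eta^2)$. Put $y_k=|x^{2k}-\frac12|$. For small $\eta$, the drift of $y_k$ is at most $-\eta/50$ on $[1/8,1/4]$. With $c=1/200$, the process $e^{cy_k/\eta}$ has nonpositive drift there, because $1-c/50+4c^2=1$. From below $1/8$, its next value is at most $e^{c/(8\eta)+2c}$.

Condition on $y_0\le1/8$, which has probability $1/4$, and let $\sigma$ be the first $k$ with $y_k>1/4$. Then $\mathbb Ee^{cy_{\min(k,\sigma)}/\eta}\le(k+1)e^{c/(8\eta)+2c}$, so

$$\mathbb P(\sigma\le k)\le(k+1)\,e^{2c-c/(8\eta)}.$$

Repeating one action for $O(1/\eta)$ rounds pushes $y_k$ above $1/4$. Hence $\tau_1\ge2\sigma-O(1/\eta)$, and the claim follows.

## 5 Conclusions

We determined the worst-case fixation time of two classical learning rules up to a logarithmic factor. In both cases it is essentially the time scale of neutral drift, the inverse square of the step size. Feedback can make fixation much faster, but it cannot make it much slower.

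An environment that remembers one bit can keep a learner mixed for an exponentially long time. Other learners cannot do the same, even though their policies also record the past, because their updates preserve volume.

Some cases remain open. We do not know whether the last logarithmic factor is necessary, or what happens in general at $\alpha=1/2$. Outside the setting of Corollary 2, our bounds for reward feedback allow exceptional starting policies. Rules that update on large batches, including the generational model of Livnat et al. (2014), are not covered by the volume identities used here.

# Appendix

## A Elementary Inequalities

We use the following facts, which follow from Taylor expansion or concavity.

- **(I1)** $z^2\le e^z-1$ for $z\ge0$.
- **(I2)** $e^z\le1+z+z^2$ for $|z|\le1$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$.
- **(I3)** $\log(1+z)\ge2z/3$ for $0\le z\le1$.
- **(I4)** $1+z^2/2\le\cosh z\le e^{z^2/2}$. In particular, $\log^2(k/j)\le(k-j)^2/(jk)$ for $j,k>0$.

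## B Proofs

### B.1 Proof of Lemma 1

Fix a profile $a$ and a reward vector $r$, and let $\Phi_{a,r}$ be the map (1). In the coordinates $(x_i(c))_{i,\,c\ne a_i}$,

$$x(a)\,m(\mathrm dx)=\prod_i\prod_{c\ne a_i}\frac{\mathrm dx_i(c)}{x_i(c)}.$$

The map $\Phi_{a,r}$ multiplies each of these coordinates by the positive constant $1-\eta_tr_i$. Such a scaling preserves the displayed measure and maps the product of open simplices into itself. Therefore

$$\int F(\Phi_{a,r}x,a)\,x(a)\,m(\mathrm dx)\le\int F(x,a)\,x(a)\,m(\mathrm dx).$$

Integrate over $R_t(\mathrm dr\mid a)$, which does not depend on $x$, and sum over $a$. ∎

### B.2 Proof of Lemma 2

The density of $x^0$ relative to $m$ is at most $B\prod_i\big[(q_i-1)!\prod_cx_i^0(c)\big]$. Each update retains at least half of every probability. Along every trajectory, this density is therefore at most $H_T(x^T)$, where

$$H_T(x)=B\prod_i\Big[(q_i-1)!\prod_c\min\{1,2^Tx_i(c)\}\Big].$$

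For $t<T$, define recursively

$$H_t(x)=\mathbb E\big[g_{t+1}(x^{t+1},a^t)\,H_{t+1}(x^{t+1})\mid x^t=x\big].$$

By the Markov property, the expectation in the lemma is at most $\int H_0\,\mathrm dm$. Lemma 1 and the normalization of $g_{t+1}$ give $\int H_t\,\mathrm dm\le\int H_{t+1}\,\mathrm dm$. It remains to bound

$$\int H_T\,\mathrm dm=B\prod_i(q_i-1)!\int\prod_c\min\{1/x_i(c),2^T\}\,\mathrm dx_i.$$

Split the $i$-th simplex into $q_i$ regions according to the largest coordinate. That coordinate contributes a factor of at most $q_i$. Each other coordinate contributes at most $\int_0^1\min\{1/s,2^T\}\,\mathrm ds\le T+1$. The $i$-th factor is thus at most $q_i!\,q_i\,(T+1)^{q_i-1}\le(2q_i(T+1))^{q_i-1}$. ∎

### B.3 Proof of Lemma 3

Put $\gamma_t=\beta\eta_t$ and $\lambda_t=\gamma_t/6$. For $s\in[0,1]$, define

$$\ell_t(s)=\log\frac{1+\eta_t}{s+\eta_t},\qquad v_t(s)=e^{\ell_t(s)}-1=\frac{1-s}{s+\eta_t}.$$

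Then $\kappa_t(x_i)=\sum_cx_i(c)v_t(x_i(c))$. Similarly, write $\bar\ell_t(x_i)=\sum_cx_i(c)\ell_t(x_i(c))$. We have $0\le\lambda_t\ell_t\le1/6$ and $\eta_tv_t\le1$, and (I1) gives $\ell_t^2\le v_t$.

For fixed $s$, let $\ell=\log\frac{1+\eta}{s+\eta}$. The derivative of $\eta\ell$ in $\eta$ is $\ell-\frac{\eta}{s+\eta}(1-e^{-\ell})\ge0$. Hence

$$\lambda_t\ell_t(s)\ge\lambda_{t+1}\ell_{t+1}(s).\tag{5}$$

*Forward pass.* Condition on the past and on $a^t$. Write $s=x_i^t(a_i^t)$ and $s'=x_i^{t+1}(a_i^t)$. By (1) and (I3),

$$0\le\ell_t(s')=\ell_t(s)-\log\big(1+\eta_tr_i^tv_t(s)\big)\le\ell_t(s)-\tfrac12\eta_tr_i^tv_t(s).$$

By (I2) and the lower bound on the mean reward, the conditional mean of $e^{\lambda_t\ell_t(s')}$ is at most

$$1+\lambda_t\ell_t(s)-\tfrac12\lambda_t\gamma_tv_t(s)+\lambda_t^2v_t(s)=1+\lambda_t\ell_t(s)-\tfrac1{18}\gamma_t^2v_t(s).$$

This bound depends on the profile only through $a_i^t$. The rewards are independent given $a^t$, and the actions are independent given the past. We may therefore multiply over players and then average each factor over its own action. With

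$$F_t(x)=\sum_i\Big[\lambda_t\bar\ell_t(x_i)-\tfrac1{18}\gamma_t^2\kappa_t(x_i)\Big],$$

iterated conditioning gives $\mathbb EX\le1$ for

$$X=\prod_{t=0}^{T-1}\exp\Big(\lambda_t\sum_i\ell_t\big(x_i^{t+1}(a_i^t)\big)-F_t(x^t)\Big).$$

*Backward pass.* Set $G_T=0$, and for $1\le t<T$ set

$$G_t(x)=\sum_i\Big[-\lambda_t\bar\ell_t(x_i)+\tfrac1{72}\gamma_t^2\kappa_t(x_i)\Big].$$

Let $g_t(x,a)=\exp\big(-\lambda_t\sum_i\ell_t(x_i(a_i))-G_t(x)\big)$. Then $\sum_ax(a)g_t(x,a)\le1$. For $t<T$ this follows from (I2) and $\ell_t^2\le v_t$, and for $t=T$ from $\ell_T\ge0$. By Lemma 2, the product $Y=\prod_{t=1}^Tg_t(x^t,a^{t-1})$ satisfies $\mathbb EY\le B(2q(T+1))^d$.

*Combination.* By (5), the action-dependent terms in $\log(XY)$ have a nonnegative sum. For $1\le t<T$ we have $F_t+G_t=-\frac1{24}\gamma_t^2\sum_i\kappa_t$. Also $F_0\le\frac n6-\frac1{24}\gamma_0^2\sum_i\kappa_0$. Therefore

$$XY\ge\exp\Big(-\frac n6+\frac1{24}\sum_{t<T}\gamma_t^2\sum_i\kappa_t(x_i^t)\Big).$$

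The claim follows from $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$, since $n\le d$ and $2e^{1/6}<3$. ∎

### B.4 Proof of Theorem 1

A player's *mode* is its most probable action, with ties broken in a fixed order. The player *deviates* when it plays any other action. Playing the mode leaves the mode unchanged.

Fix a player and drop its index. Let $u_t=1-\max_cx^t(c)$ be its probability of deviating, and let $p_t=\min\{1,4u_t/\gamma_t\}$. Every non-modal action has probability at most $\min\{1/2,u_t\}$. Hence

$$\kappa_t(x^t)\ge\frac{u_t}{2(u_t+\eta_t)}\ge\frac14\min\Big\{1,\frac{u_t}{\eta_t}\Big\}\ge\frac{\beta p_t}{16}.\tag{6}$$

Set $\theta_t=\beta\gamma_t^2/768$ for $t<T$ and $\theta_t=0$ otherwise. Put $\Theta(t)=\sum_{s<t}\theta_s$. Let $L_t$ be one plus the last round before $t$ in which the player deviated, with $L_t=0$ if there is none. The player's fixation time is at most $\lim_tL_t$. Define

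$$D_t=e^{\Theta(t)-\Theta(L_t)}\ge1,\qquad\Psi_t=e^{\Theta(L_t)}\big(1+p_t(D_t-1)\big).$$

*Claim.* Given the past and $a^t$, the conditional mean of $\Psi_{t+1}$ is bounded by a function of the player's own action. The average of this function over that action is at most $e^{\theta_tp_t}\Psi_t$.

If $p_t=1$, the claim follows from $\Psi_{t+1}\le e^{\Theta(t+1)}=e^{\theta_t}\Psi_t$.

Otherwise $u_t=\gamma_tp_t/4$. Write $D'=D_te^{\theta_t}$. A deviation gives $\Psi_{t+1}=e^{\Theta(L_t)}D'$. Playing the mode gives $\Psi_{t+1}=e^{\Theta(L_t)}(1+p_{t+1}(D'-1))$ and $u_{t+1}=(1-\eta_tr^t)u_t$. In that case, by (2), the conditional mean of $p_{t+1}$ is at most

$$p_t(1-\gamma_t)\frac{\gamma_t}{\gamma_{t+1}}\le p_t(1-\gamma_t)(1+\gamma_t/2)\le p_t(1-\gamma_t/2).$$

A deviation has probability $\gamma_tp_t/4$, so the average over the player's action is at most

$$e^{\Theta(L_t)}\big(1+p_t(1-\gamma_t/4)(D'-1)\big).$$

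Since $\theta_t\le\gamma_t/4$, we have $(1-\gamma_t/4)(D'-1)\le D_t-e^{-\theta_t}\le D_t-1+\theta_t$. The average is thus at most $(1+\theta_tp_t)\Psi_t$, which proves the claim.

We now restore the player index. As in Appendix B.3, the claim can be multiplied over players. Hence

$$\prod_i\Psi_{i,t}\cdot\exp\Big(-\sum_{s<t}\theta_s\sum_ip_{i,s}\Big)$$

is a supermartingale that starts at $1$. Put $S=\sum_{t<T}\theta_t\sum_ip_{i,t}$. Since $\Psi_{i,t}\ge e^{\Theta(L_{i,t})}$, Fatou's lemma gives $\mathbb E\exp\big(\sum_i\Theta(\tau_i)-S\big)\le1$. By (6) and Lemma 3, $\mathbb Ee^S\le V_T^{1/2}$. Cauchy–Schwarz now yields $\mathbb E\exp\big(\frac12\sum_i\Theta(\tau_i)\big)\le V_T^{1/4}$, which is the theorem. ∎

### B.5 Proof of Corollary 1

(a) Let $c=\beta^3\eta^2/1536$. If $\sum_i\tau_i\ge T$, then $\sum_i\min(\tau_i,T)\ge T$. Theorem 1 and Markov's inequality give

$$\mathbb P\Big(\sum_i\tau_i\ge T\Big)\le V_T^{1/4}e^{-cT}.$$

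Since $q\le d+1$, the right side is at most $e^{-cT/2}$ for all $T\ge T_0$, where $T_0=O\big(c^{-1}(d\log(d/c)+\log B)\big)$. Summing over $T$ proves the bound.

(b) Condition (2) holds from some round $t_0$ on. Start the process at $t_0$ from a uniformly random policy. Theorem 1 gives

$$\mathbb P(\tau_i=\infty)\le V_T^{1/4}\exp\big(-\Omega(T^{1-2\alpha})\big)\to0\quad\text{as }T\to\infty.$$

So fixation is almost sure from almost every policy at time $t_0$. If $x^0$ is uniform, then $x^{t_0}$ is absolutely continuous, by Lemma 1 applied to indicators of null sets. Fubini's theorem finishes the proof. ∎

### B.6 Proof of Corollary 2

Let $\gamma=\beta\eta$, $\xi=\delta\gamma/(2n)$ and $J=\lfloor\log_2n\rfloor+1$. Divide time into phases of $2T+1$ rounds. Consider a modified process in which, at the start of each phase, every player with deviation probability at most $\xi$ is *frozen*: it repeats its mode forever.

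In the original process, such a player ever deviates with probability at most $\sum_{s\ge0}\xi(1-\gamma)^s=\delta/(2n)$. The two processes can therefore be coupled to agree with probability at least $1-\delta/2$.

Condition on the start of a phase with $k\ge1$ unfrozen players. During the phase they face a memoryless $k$-player environment, because the other actions are constant. Given the first profile, their updated probabilities are independent. Each is an affine function of a reward, with slope at least $\eta\xi$ in absolute value. Their policy after one round is thus $B$-spread with $B=(\rho/(\eta\xi))^k$.

Apply Theorem 1 from that round, to the $k$-player process continued without further freezing. The probability that at least $k/2$ players have $\tau_i\ge T$ is at most

$$\Big[\Big(\frac{6\rho(T+1)}{\eta\xi}\Big)^{1/4}e^{-\beta^3\eta^2T/3072}\Big]^k.$$

Choose $T=O\big(\beta^{-3}\eta^{-2}\log\frac{n\rho}{\beta\eta\delta}\big)$ so that the bracket is at most $\delta/(2J)$ and $(1-\gamma)^T\le\xi$. A player with $\tau_i<T$ repeats one action during the last $T$ rounds of the phase, and is then frozen. Except with probability $\delta/2$, each of the first $J$ phases at least halves the number of unfrozen players, and none remains. ∎

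### B.7 Proof of Lemma 4

Remove all actions of probability zero under $x^0$, and all coordinates that are already pure. This leaves a process of the same form. Let $M_i\le N$ be the number of actions left at coordinate $i$, so that $M=\sum_iM_i\le2K(x^0)$.

*The volume.* For a policy $x$, define $y_i(c)=\max\{x_i(c),1/T\}$ and $y(a)=\prod_iy_i(a_i)$. Note that $y_i=x_i$ on the support of $x_i$. Set

$$\mu(x)=\prod_{i,c}\frac1{y_i(c)},\qquad W(x;a,b)=2P(a,b)\,y(a)\,y(b).$$

Suppose the pair $(a,b)$ has positive probability under $x$ and leads to $x'$. Its probability is $W(x;a,b)$, and

$$\mu(x)\,W(x;a,b)=\mu(x')\,W(x';a,b).\tag{7}$$

Indeed, coordinates with $a_i=b_i$ do not change. At the other coordinates only $y_i(a_i)$ and $y_i(b_i)$ change, and these factors cancel between $\mu$ and $W$. Furthermore, $\mu(x^0)\ge1$ and

$$\sum_x\mu(x)\le\Big(T+\sum_{k=1}^N\frac Nk\Big)^M\le(2T)^M.\tag{8}$$

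*The weights.* Let $f(x;a,b)=\prod_if_i(x_i;a_i,b_i)$, with $f_i=1$ if $a_i=b_i$. Otherwise put $j=Nx_i(a_i)$ and $k=Nx_i(b_i)$, and let

$$f_i=\Big(\frac k{j+1}\Big)^{1/(3(j+k))},$$

with $f_i=0$ if $k=0$. In all cases $f_i\le2$. A transition changes $(j,k)$ to $(j+1,k-1)$, so every transition of positive probability satisfies

$$f(x;a,b)\,f(x';b,a)=1.\tag{9}$$

Define the normalizers

$$Z^+(x)=\sum_{a,b}W(x;a,b)f(x;a,b),\qquad Z^-(x)=\sum_{a,b}W(x;a,b)f(x;b,a).$$

They are positive because of the terms with $a=b$. Since $P(a,b)+P(b,a)=1$, their average does not depend on $P$:

$$Z(x):=\frac{Z^+(x)+Z^-(x)}2=\prod_i\sum_{c,c'}y_i(c)\,y_i(c')\,f_i(x_i;c,c').\tag{10}$$

*Bounding $Z$.* Consider two distinct actions with counts $j,k\ge1$, and let $\lambda=1/(3(j+k))$. The average of $f_i$ over their two orders is $e^{-\lambda g}\cosh(\lambda z)$, where

$$g=\tfrac12\log\Big(1+\frac1j\Big)+\tfrac12\log\Big(1+\frac1k\Big),\qquad z=\tfrac12\log\frac kj+\tfrac12\log\frac{k+1}{j+1}.$$

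By (I3), $g\ge(j+k)/(3jk)$. By (I4), $z^2\le\log^2(k/j)\le(j+k)^2/(jk)$. The average is therefore at most

$$\exp\Big(-\frac1{9jk}+\frac1{18jk}\Big)\le1-\frac1{20jk}.$$

Each order has weight $jk/N^2$ in (10). Pairs inside the support of $x_i$ thus contribute at most $1-s_i(s_i-1)/(20N^2)$ to the $i$-th factor. The remaining pairs contribute at most $2((1+M_i/T)^2-1)\le6M_i/T$. Hence

$$Z(x)\le\exp\Big(-\frac{Q(x)}{20N^2}+\frac{6M}T\Big).\tag{11}$$

*The two passes.* Let

$$X=\prod_{t<T}\frac{f(x^t;a^t,b^t)}{Z^+(x^t)},\qquad Y=\prod_{t<T}\frac{f(x^{t+1};b^t,a^t)}{Z^-(x^{t+1})}.$$

Iterated conditioning gives $\mathbb EX\le1$. By (7), summing over paths of positive probability,

$$\mathbb EY=\sum_{\text{paths}}\frac{\mu(x^T)}{\mu(x^0)}\prod_{t<T}\frac{W(x^{t+1};a^t,b^t)\,f(x^{t+1};b^t,a^t)}{Z^-(x^{t+1})}.$$

Given $x^{t+1}$, the $t$-th factor is a probability distribution over $(a^t,b^t)$, and that pair determines $x^t$. For each endpoint $x^T$, the products therefore sum to at most $1$. By (8), $\mathbb EY\le(2T)^M$.

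Now use (9), together with $Z^+Z^-\le Z^2$ at interior times and $Z^\pm\le2Z$ at the two endpoints. Since $Q(x^t)\ge Q(x^T)$ for $t\le T$, bound (11) gives

$$\frac1{XY}=\prod_{t<T}Z^+(x^t)\,Z^-(x^{t+1})\le4\exp\Big(-\frac{T\,Q(x^T)}{10N^2}+12M\Big).$$

By Cauchy–Schwarz, the expectation in the lemma is at most

$$2e^{6M}\,\mathbb E\sqrt{XY}\le2e^{6M}(2T)^{M/2}\le(e^{14}T)^{K(x^0)}.\qquad∎$$

### B.8 Proof of Theorem 2

By Cauchy–Schwarz, $Q=K+\sum_i(s_i-1)^2\ge K(1+K/n)$. For $j\ge0$ and a constant $C_0$, set

$$T_j=N^2+\Big\lceil\frac{C_0N^2\log N}{1+2^j/n}\Big\rceil\le(C_0+2)N^3.$$

From any start with $1\le K\le2^j$, Lemma 4 and Markov's inequality give

$$\mathbb P\big(K(x^{T_j})>2^{j-1}\big)\le\exp\Big(2^j\Big[14+\log T_j-\frac{C_0}{80}\log N\Big]\Big).$$

For a large enough absolute constant $C_0$, this is at most $1/2$ for all $N\ge2$. By the Markov property, the expected time to pass from $K\le2^j$ to $K\le2^{j-1}$ is at most $2T_j$. For $j=0$ this passage ends in fixation.

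Initially $K\le nN$, so

$$\mathbb E\tau\le2\sum_{j=0}^{\lceil\log_2(nN)\rceil}T_j=O\big(N^2\log(nN)\big)+O(N^2\log N)\sum_{j\ge0}\frac1{1+2^j/n}.$$

The last sum is $O(\log2n)$, and $\log(nN)=O(\log N\log 2n)$. ∎

## References

arXiv:2612.27555 (2026). Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos. Preprint.

Börgers, T. and Sarin, R. (1997). Learning through reinforcement and replicator dynamics. *Journal of Economic Theory*, 77(1):1–14.

Bush, R. R. and Mosteller, F. (1955). *Stochastic Models for Learning*. Wiley.

Cauvin, P.-L., Legacci, D., and Mertikopoulos, P. (2025). The impact of uncertainty on regularized learning in games. In *ICML*.

Cross, J. G. (1973). A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 87(2):239–266.

Czyzowicz, J., Gąsieniec, L., Kosowski, A., Kranakis, E., Spirakis, P. G., and Uznański, P. (2015). On convergence and threshold properties of discrete Lotka–Volterra population protocols. In *ICALP*.

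Doerr, B. and Zheng, W. (2020). Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 24(6):1140–1149.

Droste, S. (2006). A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 5:257–283.

Eshel, I. and Akin, E. (1983). Coevolutionary instability of mixed Nash solutions. *Journal of Mathematical Biology*, 18:123–133.

Harik, G. R., Lobo, F. G., and Goldberg, D. E. (1999). The compact genetic algorithm. *IEEE Transactions on Evolutionary Computation*, 3(4):287–297.

Livnat, A., Papadimitriou, C., Rubinstein, A., Valiant, G., and Wan, A. (2014). Satisfiability and evolution. In *FOCS*. arXiv:1312.1983.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271.

Mehta, R., Panageas, I., and Piliouras, G. (2015). Natural selection as an inhibitor of genetic diversity. In *ITCS*.

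Narendra, K. S. and Thathachar, M. A. L. (1989). *Learning Automata: An Introduction*. Prentice Hall.

Novak, S. and Barton, N. H. (2017). When does frequency-independent selection maintain genetic variation? *Genetics*, 207(2):653–668.

Posch, M. (1997). Cycling in a stochastic learning algorithm for normal form games. *Journal of Evolutionary Economics*, 7:193–207.

Vlatakis-Gkaragkounis, E.-V., Flokas, L., Lianeas, T., Mertikopoulos, P., and Piliouras, G. (2020). No-regret learning and mixed Nash equilibria: They do not mix. In *NeurIPS*.
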